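# Can Correlated Equilibria Be Found Without Reading the Whole Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swap-regret learning finds an $\varepsilon$-correlated equilibrium (CE) of a game with $A$ actions per player from $\widetilde O(A^2/\varepsilon^2)$ payoff observations. Recent algorithms are nearly linear in $A$, at an exponential price in $1/\varepsilon$. It has been open whether some algorithm avoids both costs. We show that none does, even for two players. At accuracy $\varepsilon=1/\mathrm{polylog}(A)$, every randomized algorithm needs $\widetilde\Omega(A^2)$ exact payoff queries, and every protocol needs $A^{\Omega(1)}$ bits of communication. With noisy payoffs, $\widetilde\Omega(A^2/\varepsilon^2)$ samples are needed for all $\varepsilon\le1/\mathrm{polylog}(A)$. The query and sample bounds are tight up to logarithmic factors. Our construction plants a single strategy modification that is profitable against every belief away from a hidden action, so reweighting past iterates cannot help.

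## 1 Introduction

Correlated equilibrium is the standard tractable relaxation of Nash equilibrium, yet the amount of information needed to find one is poorly understood. A coarse correlated equilibrium (CCE) can be learned from $\widetilde O(A/\varepsilon^2)$ samples. For CE, the known algorithms use either $\widetilde O(A^2/\varepsilon^2)$ samples (Blum and Mansour, 2007; Ito, 2020; Song et al., 2022) or $A(\log A)^{\widetilde O(1/\varepsilon)}$ queries (Dagan et al., 2024; Peng and Rubinstein, 2024). With two players, the first bound amounts to reading the whole game.

A similar tradeoff is known to be necessary for *online* swap regret. Those lower bounds concern the uniform average of a learner's iterates against an adversary. An algorithm for a fixed game can revisit actions, discard iterates, and choose its output weights in hindsight. This leaves the following problem, whose communication version goes back to Babichenko and Rubinstein (2017).

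> **Question:** Can an $\varepsilon$-CE of a two-player game be found with $A^{2-\Omega(1)}\mathrm{poly}(1/\varepsilon)$ queries, or with $\mathrm{poly}(\log A,1/\varepsilon)$ bits of communication?

We answer both parts negatively.

- We prove a query lower bound of $A\cdot\min\{A/\mathrm{polylog}(A),\,2^{\Omega(\varepsilon^{-1/15})}\}$, which holds even if one payoff matrix is given for free (Section 3).
- We show that the sample complexity of CE is $\widetilde\Theta(A^2/\varepsilon^2)$ for $\varepsilon\le1/\mathrm{polylog}(A)$. This separates CE from CCE (Section 4.1).
- We prove a polynomial communication lower bound at inverse-polylogarithmic accuracy (Section 4.2).

### 1.1 Related work

**Query and communication complexity.** Babichenko (2019) surveys this area. Goldberg and Roth (2016) and Hart and Nisan (2018) study how the query complexity of CE depends on the number of players. For two players, Ko and Schvartzman (2017) give an $\widetilde O(A/\varepsilon^2)$-bit protocol and a logarithmic lower bound at constant accuracy. Ganor and Karthik (2018) prove that $\Omega(A)$ bits are needed at accuracy $1/\mathrm{poly}(A)$. To our knowledge, no earlier lower bound for CE excludes $A\cdot\mathrm{poly}(\log A,1/\varepsilon)$ queries or $\mathrm{poly}(\log A,1/\varepsilon)$ bits. The near-quadratic bound of Göös and Rubinstein (2018) applies to Nash equilibria. Support size is no obstacle for CE, since supports of size $\mathrm{poly}(\log A,1/\varepsilon)$ suffice (Babichenko et al., 2014; see Soleymani et al., 2026, for tight bounds).

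**Swap regret.** The link between CE and stationary distributions is due to Hart and Schmeidler (1989), and it underlies the reduction of Blum and Mansour (2007). A weighted version of that reduction appears in Song et al. (2022). The online lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024) use a hierarchy of scales, as we do. Anagnostides et al. (2026) extend online lower bounds beyond normal form and prove conditional computational hardness for concave games.

## 2 Preliminaries

**Games and equilibria.** Alice chooses a row $a$ and Bob chooses a column $b$. They receive $u_1(a,b)$ and $u_2(a,b)$. A distribution $\mu$ on cells is an *$\varepsilon$-CE* if, for all maps $\phi$ on rows and $\psi$ on columns,
$$\mathbb E_\mu[u_1(\phi(a),b)-u_1(a,b)]\le\varepsilon,\qquad \mathbb E_\mu[u_2(a,\psi(b))-u_2(a,b)]\le\varepsilon .$$
By averaging, the same inequalities hold for randomized maps. We write $u_i(p,b)=\mathbb E_{a\sim p}u_i(a,b)$. The law $p_b$ of $a$ given $b$ under $\mu$ is Bob's *belief*.

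Our theorems concern $A\times A$ games with payoffs in $[0,1]$. Smaller games are padded with duplicate actions, and merging duplicates preserves the $\varepsilon$-CE property.

**Access models.** A *query* to a cell returns both payoffs. A *sample* returns independent Bernoulli variables with these means. In the *communication* model, each player knows only their own matrix, and the output is determined by the transcript and public coins. Algorithms may be adaptive, randomized and computationally unbounded. They must succeed with probability $2/3$ on every game.

### 2.1 Upper bounds from weighted swap regret

In the mixed-expert algorithm of Song et al. (2022), each action has a sub-expert that proposes a replacement for it. The player samples from a stationary distribution of the resulting Markov chain, and the output is a nonuniformly weighted mixture of past play. For one-step games, their theorems give $\widetilde O(A^2/\varepsilon^2)$ samples for CE and $\widetilde O(A/\varepsilon^2)$ samples for CCE.

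## 3 Query Complexity of Correlated Equilibria

### 3.1 Description of the hard games

Fix a sufficiently large integer $d$ and an integer $W\ge1$. Set
$$R=d^2+d+1,\quad \alpha=\frac1{R+1},\quad K=\frac{32}{\alpha},\quad \eta=\frac{\alpha^2}{256},\quad \gamma=\frac{\alpha}{10d},\quad \sigma=\frac{\gamma}{48}.$$

**Stations.** For each *level* $k\in\{0,\dots,d\}$, let $n_k=2^{d+1-k}$ and $R_k=1+(d-k)d$. Level $k$ has $R_k$ *layers*. Layer $\rho$ consists of the *stations* $v=(k,\rho,j)$ with $j\in[n_k]$.

- Station $v$ is a *head* if $j\le n_k/2$.
- If $k\ge1$, the *child* of $v$ is the head $\mathrm{ch}(v)=(k-1,\rho,j)$.
- The *rank* of $v$ is $r(v)=\rho+d-k\in[R]$, and its *weight* is $w_v=1+\alpha r(v)$.
- The *root* is $v_0=(d,1,1)$.

**Rows.** A level-$k$ station has an *entrance* $S_v$ of $2^kW$ rows and a *cloud* $C_v$ of $2^k$ rows. We identify $C_v$ with $\{0,1\}^k$, and a *half* of $C_v$ is obtained by fixing one coordinate. There is also an idle row $\bot$ and a *pool* $Z$ of rows, whose size is the number of stations plus $2^{d+1}W$. Fix a row $o\in S_{v_0}$.

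**The secret.** A secret $X$ consists of the following objects, chosen uniformly and independently:

- a bijection $\pi$ from each layer $\rho<R_k$ of level $k$ to layer $\rho+1$ of that level;
- for each level-$k$ station $v$, a *needle* $e_v\in C_v$ and indices $s_v\in[2^kW]$ and $i_v\in[2^k]$;
- an injection $v\mapsto z_v$ from stations to $Z$.

Station $v$ is *last* if $\rho=R_k$ or $\pi(v)$ is a head. Otherwise $\pi(v)$ is its *successor*. Maximal successor paths are called *lines*, and they partition the stations. Let $\bar v$ be the last station on the line of $v$.

The *target* $t_v$ is $z_v$ if $v$ is last, and the $s_v$-th row of $S_{\pi(v)}$ otherwise. Children and successors of $v$ have rank $r(v)+1$. The root is last, and we write $z^*=z_{v_0}$.

**Columns.** The game $G_X$ is given by the table below, where $\mathbf 1$ denotes an indicator on rows. Bob's payoff is a public part plus at most one secret *bonus* per column.

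| Column | Alice's payoff | Bob's public payoff | Bonus |
|---|---|---|---|
| $\mathsf{start}$ | $\mathbf 1_o$ | $\sigma$ | none |
| $\mathsf{cap}_v$ | $-\mathbf 1_{C_v}$ | $\frac12\mathbf 1_{C_v}$ | none |
| $\mathsf{down}_v$ | $\mathbf 1_{C_v}+\mathbf 1_{S_{\mathrm{ch}(v)}}$ | $w_v\mathbf 1_{S_v}$ | none |
| $\mathsf{pick}_c$, $c\in C_v$ | $\mathbf 1_c$ | $(w_v-4\eta)\mathbf 1_{S_v}$ | $\alpha/2$ in row $t_v$, if $c=e_v$ |
| $\mathsf{fwd}_s$ | $\mathbf 1_s$ | $-K\mathbf 1_s$ | $K$ in row $e_v$, if $s=t_v$ |
| $\mathsf{exit}_z$, $z\in Z$ | $-\mathbf 1_z$ | $2\cdot\mathbf 1_z$ | none |
| $\mathsf{back}_{v,i}$ | $-\mathbf 1_{S_v}-\mathbf 1_{C_v}$ | $\frac1{4d}\mathbf 1_{C_v}$ | $2-\frac{\alpha r(v)}{4d}$ in row $z_{\bar v}$, if $i=i_v$ |
| $\mathsf{back}_{v,i,J}$ | $-\mathbf 1_J$ | $\frac14\mathbf 1_J$ | $2-\frac{\alpha r(u)}{4d}$ in row $z_{\bar v}$, if $i=i_v$ and $e_u\notin J$ |

Here $s$ ranges over entrance and pool rows, and $i\in[2^k]$ when $v$ has level $k$. In the final row, $v=\mathrm{ch}(u)$ and $J$ is a half of $C_u$. At level $0$ we take $S_{\mathrm{ch}(v)}=\emptyset$. A $\mathsf{pick}$, $\mathsf{fwd}$ or $\mathsf{back}$ column is *active* if it carries a bonus, and *inactive* otherwise.

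Each player has at most $d^52^dW$ actions. All payoffs lie in $[-K,K]$, and Alice's matrix does not depend on $X$.

### 3.2 Overview of techniques

**A planted chain of replacements.** As in the mixed-expert scheme, each row has a replacement, which here is planted:
$$\phi(a)=\begin{cases} e_v & a\in S_v,\\ t_v & a=e_v,\\ \text{the first row of } S_{\mathrm{ch}(v)} & a\in C_v\setminus\{e_v\},\\ \bot & a\in Z\cup\{\bot\}.\end{cases}$$
We mix $\phi$ with a small probability of restarting at $o$. Unless a belief puts noticeable mass on $z^*$, Bob's best response makes this one modification profitable for Alice. This holds belief by belief, so it survives every choice of mixture weights.

**A short true path and a long detour.** The chain reaches $z^*$ in two steps, $o\to e_{v_0}\to z^*$. The public payoffs reveal only that the first step lands in the root's cloud. The other rows of that cloud lead to a line one level down, whose end reveals the needle. Each step along that line requires another needle, and so on recursively.

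**Memoryless lines.** Outside the final layer, a station is last with probability $1/2$, and an algorithm can hardly predict which stations are last. The number of needles it discovers therefore roughly halves from each level to the next. We prove this by comparing runs on closely related secrets, in the spirit of Aaronson (2006).

### 3.3 Theoretical guarantee

**Theorem 1 (Query lower bound).** *There are absolute constants $c,C>0$ such that, for $A\ge C$ and $0<\varepsilon\le c$, finding an $\varepsilon$-CE requires at least*
$$A\cdot\min\Big\{\frac{A}{\log^C A},\ 2^{c\,\varepsilon^{-1/15}}\Big\}$$
*queries, even if Alice's matrix is known.*

**Discussion.** Since $A^2$ queries always suffice, Theorem 1 is tight up to logarithmic factors once $\varepsilon\le1/\mathrm{polylog}(A)$. It also shows that any algorithm that is nearly linear in $A$ must be exponential in a power of $1/\varepsilon$. The proof is in Appendix A.

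## 4 Sample and Communication Complexity

### 4.1 Learning from noisy payoffs

**Theorem 2 (Sample lower bound).** *There is an absolute constant $C$ such that, for $A\ge C$ and $0<\varepsilon\le\log^{-C}A$, finding an $\varepsilon$-CE requires at least $A^2/(\varepsilon^2\log^C A)$ samples.*

**Discussion.** A bimatrix game is a Markov game with one state and one step. Hence the extra factor of $A$ in the CE guarantee of Song et al. (2022), relative to their CCE guarantee, is necessary even for centralized algorithms. The proof is in Appendix B.1.

### 4.2 Communication between the players

**Theorem 3 (Communication lower bound).** *There are absolute constants $c,C>0$ such that, for $A\ge C$ and $0<\varepsilon\le1/C$, finding an $\varepsilon$-CE requires at least $\min\{A^c,2^{\varepsilon^{-c}}\}$ bits of communication.*

**Discussion.** This moves polynomial hardness from accuracy $1/\mathrm{poly}(A)$ to accuracy $1/\mathrm{polylog}(A)$. It does not match the $\widetilde O(A/\varepsilon^2)$ upper bound. The proof, in Appendix B.2, uses the lifting theorem of Göös et al. (2017).

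## 5 Conclusion

At inverse-polylogarithmic accuracy, finding a correlated equilibrium of a bimatrix game is as expensive as reading the game, up to logarithmic factors. Two quantitative questions remain: the exponent of $A$ in the communication complexity, and the power of $1/\varepsilon$ in the exponent of Theorem 1.

## A Proofs for Section 3

### A.1 Every approximate CE reveals the hidden row

For a distribution $p$ on rows, let $U=\max_b u_2(p,b)$. Call $b$ *near-best* if $u_2(p,b)\ge(1-\eta)U$. Define
$$\Delta(p,b)=\mathbb E_{a\sim p}[u_1(\phi(a),b)-u_1(a,b)],\qquad \Gamma(p,b)=\Delta(p,b)+\frac\gamma6\big(u_1(o,b)-u_1(p,b)\big).$$

**Lemma A.1 (Per-belief guarantee).** *For every secret and every $p$, if $b$ is near-best, then $p(z^*)\ge\sigma/5$ or $\Gamma(p,b)\ge\gamma\sigma/2$.*

*Proof.* Assume $p(z^*)<\sigma/5$. The columns $\mathsf{start}$, $\mathsf{down}$, $\mathsf{exit}$, $\mathsf{cap}$ and $\mathsf{fwd}$ give, for all $v$ and all $z\in Z$,
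$$U\ge\sigma,\quad p(S_v)\le \frac U{w_v},\quad p(z)\le \frac U2,\quad p(C_v)\le2U,\quad p(e_v)\le p(t_v)+\frac{\alpha U}{32}.\tag{1}$$
Since $w_v+\alpha\le2$, it follows that
$$\max\{p(t_v),\,p(S_{\mathrm{ch}(v)})\}\le \frac{U}{w_v+\alpha}.\tag{2}$$
Inactive $\mathsf{pick}$, $\mathsf{fwd}$ and $\mathsf{back}$ columns have values at most $(1-2\eta)U$, $0$ and $U/2$, respectively. None of them is near-best. We first show that $\Delta\ge\gamma U$ for every near-best $b\ne\mathsf{start}$.

*Case 1: $b=\mathsf{cap}_v$.* Here $\Delta=p(C_v)-p(S_v)\ge(1-2\eta)U$.

*Case 2: $b=\mathsf{fwd}_{t_v}$.* Here $\Delta\ge p(e_v)-p(t_v)\ge(1-\eta)\alpha U/32$.

*Case 3: $b=\mathsf{down}_v$.* The preimage of $C_v\cup S_{\mathrm{ch}(v)}$ under $\phi$ is $S_v\cup(C_v\setminus\{e_v\})$. Therefore
$$\Delta=p(S_v)-p(S_{\mathrm{ch}(v)})-p(e_v).$$
We have $w_vp(S_v)\ge(1-\eta)U$, so (2) gives $p(S_v)-p(S_{\mathrm{ch}(v)})\ge(\alpha/4-\eta)U$. The value of $\mathsf{pick}_{e_v}$ is at most $U$, so $\frac\alpha2p(t_v)\le5\eta U$. By (1), $p(e_v)\le9\alpha U/128$. Hence $\Delta\ge\alpha U/8$.

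*Case 4: $b=\mathsf{pick}_{e_v}$.* We have $w_vp(S_v)+\frac\alpha2p(t_v)\ge(1-\eta)U$. By (2),
$$w_v\big(p(S_v)-p(t_v)\big)\ge(1-\eta)U-\frac{w_v+\alpha/2}{w_v+\alpha}\,U\ge(\alpha/4-\eta)U.$$
Using $w_v\le2$ and (1), we get $\Delta=p(S_v)-p(e_v)\ge\alpha U/16$.

*Case 5: $b=\mathsf{exit}_z$, where $z$ is not a target.* Here $\Delta=p(z)\ge(1-\eta)U/2$.

*Case 6: the remaining $\mathsf{exit}$ and $\mathsf{back}$ columns.* Each belongs to a line $v_1,\dots,v_\ell$. Put $z=z_{v_\ell}$ and $y=p(z)$. The columns of this line have value $2y+\mathrm{score}/(4d)$, with the following scores:

- $\mathsf{exit}_z$ has score $0$;
- $b_j=\mathsf{back}_{v_j,i_{v_j}}$ has score $p(C_{v_j})-\alpha r(v_j)y$;
- if $v_1=\mathrm{ch}(u)$, then for each half $J\not\ni e_u$, the column $b_J=\mathsf{back}_{v_1,i_{v_1},J}$ has score $d\,p(J)-\alpha r(u)y$.

As $b$ is near-best, (1) gives $2y+U/2\ge(1-\eta)U$, so $y\ge U/5$. In particular, this is not the root's line. Also, no score exceeds that of $b$ by more than $4d\eta U\le\alpha y/2$. We now compare scores.

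- If $b=\mathsf{exit}_z$, comparison with $b_\ell$ gives $\Delta\ge y-p(C_{v_\ell})\ge(1-\alpha R-\alpha/2)y=\alpha y/2$.
- If $b=b_j$ with $j\ge2$, comparison with $b_{j-1}$ gives $\Delta\ge p(C_{v_j})-p(C_{v_{j-1}})\ge\alpha y/2$.
- If $b=b_1$ and $v_1=\mathrm{ch}(u)$, then $\Delta=p(C_{v_1})-p(C_u\setminus\{e_u\})$. At most $d$ halves avoid $e_u$, and they cover $C_u\setminus\{e_u\}$. Comparison with $b_J$ for the heaviest such half gives $\Delta\ge\alpha y/2$.
- If $b=b_1$ and $v_1$ is not a child, comparison with $\mathsf{exit}_z$ gives $\Delta=p(C_{v_1})\ge\alpha y/2$.
- If $b=b_J$, comparison with $\mathsf{exit}_z$ gives $\Delta=p(J)\ge\alpha y/(2d)$.

Thus $\Delta\ge\gamma U$ in all six cases. In each case $u_1(o,b)\ge0$, and (1) gives $u_1(p,b)\le3U$. Hence $\Gamma\ge\gamma U/2\ge\gamma\sigma/2$.

Finally, if $b=\mathsf{start}$, then $p(o)\le U\le2\sigma$. This gives $\Gamma\ge\gamma/6-2p(o)\ge\gamma/12\ge\gamma\sigma/2$. ∎

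**Lemma A.2 (Decoding).** *Let $\varepsilon_0=\eta\gamma\sigma^2/24=\Theta(d^{-13})$. Every $\varepsilon_0$-CE of $G_X$ gives row $z^*$ probability at least $\gamma\sigma^2/60$. It therefore determines a list of at most $d^{10}$ rows containing $z^*$.*

*Proof.* Put $\gamma_0=\gamma\sigma/2$. Bob's constraint shows that the probability $\nu$ that $b$ is not near-best for $p_b$ is at most $\varepsilon_0/(\eta\sigma)=\gamma_0/12$. Let $\nu'$ be the probability that $p_b(z^*)\ge\sigma/5$.

We always have $\Gamma\ge-2$. Apply Alice's constraints for $\phi$ and for the constant map $o$, and then Lemma A.1:
$$\gamma_0/4\ge2\varepsilon_0\ge\mathbb E\,\Gamma(p_b,b)\ge\gamma_0-3(\nu+\nu').$$
So $\nu'\ge\gamma_0/6$, and row $z^*$ has probability at least $\gamma_0\sigma/30=\Theta(d^{-9})$. ∎

### A.2 The hidden row is hard to find

We group the cells that can carry a bonus into *probes*. Making a probe reveals the payoffs in all of its cells.

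- A *link probe* $(c,s)$ consists of the cells $(c,\mathsf{fwd}_s)$ and $(s,\mathsf{pick}_c)$.
- A *back probe* $(v,i,z)$ consists of the cells in row $z$ and the columns $\mathsf{back}_{v,i}$ and $\mathsf{back}_{v,i,J}$.

Each query can be answered with at most one probe. Station $v$ has two *planted* probes,
$$L_v=(e_v,t_v),\qquad B_v=(v,i_v,z_{\bar v}),$$
and every bonus lies in a planted probe.

To handle noise later, we let the algorithm receive side information $\xi\sim P_X$. We call the side information *weak* if there is a set $\Xi$ with two properties:

- the algorithm makes no probes and outputs an empty list when $\xi\notin\Xi$;
- $P_X(\xi)\le e^{1/d}P_Y(\xi)$ whenever $\xi\in\Xi$ and $G_X,G_Y$ differ in at most $5R$ cells.

**Lemma A.3 (Hiding).** *Let $X$ be uniform. Suppose an algorithm with weak side information makes at most $4^dW/d^8$ probes and outputs at most $d^{10}$ rows. Then its output contains $z^*$ with probability $O(1/d)$.*

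*Proof.* Fix the algorithm's coins. For each output row $z\in Z$, let it also probe $(c,z)$ for every $c\in C_{v_0}$. It now makes $Q\le2\cdot4^dW/d^8$ probes, and success implies that it probes $L_{v_0}$.

Let $h_k$ count the distinct planted probes of level-$k$ stations made so far. For the analysis, *halt* the run immediately after a probe that makes some $h_k$ exceed $n_k/(6d)$. Since $n_d=2$, probing $L_{v_0}$ causes a halt. It suffices to bound the probability of halting, and all runs below are halted in this way.

Call $v$ *exposed* if $B_{\mathrm{ch}(v)}$ is probed. Let $E_k$ be the expected number of exposed level-$k$ stations, so that $E_0=0$.

**Step 1: A reversible switch.** Fix $k$. Choose a level-$k$ station $v$ uniformly, and choose $v'$ uniformly in its layer, allowing $v'=v$. Let $\Lambda$ be the union of their lines, and let $\Theta=\{v,v',\bar v,\bar v'\}$. Obtain a secret $Y$ from $X$ as follows.

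1. Exchange $\pi(v)$ and $\pi(v')$, unless they are undefined because the layer is final.
2. Resample $i_u$ for $u\in\Lambda$.
3. Resample $e_u,s_u,z_u$ for $u\in\Theta$, uniformly subject to injectivity of $u\mapsto z_u$.

The exchange swaps the possibly empty tails of the two lines, so it preserves $\Lambda$ and $\Theta$. Consequently $(X,Y,v,v')$ and $(Y,X,v,v')$ have the same law.

Let $O_X=\{L_u:u\in\Theta\}\cup\{B_u:u\in\Lambda\}$, computed in $X$, and define $O_Y$ likewise. Outside the *sensitive set*
$$O_X\cup O_Y\cup\{B_{\mathrm{ch}(u)}:u\in\Theta\},$$
each probe has the same answer and the same planted status in both games. Terms involving children are omitted when $k=0$.

The games differ in at most $16+4R+8d\le5R$ cells. Draw $\xi\sim P_X$. By weakness, for any event that requires $\xi\in\Xi$, interchanging the roles of $X$ and $Y$ changes its probability by a factor of at most $e^{1/d}$.

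**Step 2: The new probes are unpredictable.** Condition on $(X,\xi)$ and fix a probe.

If it is a link probe into an entrance, it can lie in $O_Y$ only as the link of $v$ or $v'$. This leaves at most two choices for $(v,v')$, and fixes one needle and one entrance index. The probability is at most $2n_k^{-2}\cdot2^{-k}\cdot(2^kW)^{-1}$.

Otherwise the probe involves a pool row. Its station lies in $\Lambda$ with probability at most $2/n_k$. Its needle or index matches with probability $2^{-k}$, and its pool row matches with probability at most $(2^{d+1}W)^{-1}$.

Both bounds equal $1/(2\cdot4^dW)$. A union bound gives
$$\Pr[\text{the run on }(X,\xi)\text{ probes }O_Y]\le q:=d^{-8}.\tag{3}$$

**Step 3: First contact with a station.** Let $D_v$ consist of the following probes, computed in $X$:

- the *upper* probes $L_v$, $L_{\bar v}$, and $B_u$ for all $u$ on the line of $v$;
- the *lower* probes $B_{\mathrm{ch}(v)}$ and $B_{\mathrm{ch}(\bar v)}$.

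The sensitive set equals $D_v\cup D_{v'}\cup O_Y$. Define two events for the run on $X$:

- $\mathcal E_v$: some probe in $D_v$ is made, and the first one is upper.
- $\mathcal F_v$: station $v$ is last but not in the final layer, some probe in $D_v$ is made, and the first one is lower.

Suppose one of these events occurs, and let $t$ be the time of that first probe. A planted probe belongs to $D_{v'}$ for at most one $v'$ in the layer, because a line meets each layer at most once. The run has not halted before time $t$. So, conditionally on $(X,\xi,v)$, the probability that $D_{v'}$ was probed before $t$ is at most
$$\frac{n_k+2n_k}{6d\,n_k}=\frac1{2d}.$$
If neither $D_{v'}$ nor $O_Y$ was probed before $t$, then the run on $(Y,\xi)$ makes the same first $t$ probes.

On $\mathcal E_v$, the run on $Y$ then probes $O_X$. Interchanging $X$ and $Y$ and using (3), we obtain
$$\Big(1-\frac1{2d}\Big)\Pr[\mathcal E_v]\le q+e^{1/d}q.$$

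On $\mathcal F_v$, the run on $Y$ then exposes $v$, and $v'$ is last in $Y$. Exactly half of every nonfinal layer is last, and $v'$ is uniform in the layer. Interchanging $X$ and $Y$ gives
$$\Big(1-\frac1{2d}\Big)\Pr[\mathcal F_v]\le q+\tfrac12e^{1/d}\Pr[v\text{ is exposed}].$$

These probabilities average over at most $Rn_k$ choices of $v$. Summing over the level instead yields
$$\sum_v\Pr[\mathcal E_v]\le3Rn_kq,\qquad \sum_v\Pr[\mathcal F_v]\le\tfrac12e^{2/d}E_k+2Rn_kq.\tag{4}$$

**Step 4: Recursion over levels.** Suppose a level-$(k+1)$ station $u$ is exposed, and let $v$ be the last station on the line of $\mathrm{ch}(u)$. Then $B_{\mathrm{ch}(u)}\in D_v$. So either $\mathcal E_v$ occurs, or $\mathcal F_v$ occurs, or $v$ lies in the final layer. Distinct stations $u$ give distinct stations $v$.

The line of $\mathrm{ch}(u)$ starts at least $d$ layers before the final one, so it reaches that layer with probability at most $2^{-d}\le q$. By (4) and $n_{k+1}=n_k/2$,
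$$\frac{E_{k+1}}{n_{k+1}}\le e^{2/d}\frac{E_k}{n_k}+11Rq.$$
Thus $E_k=O(dRq\,n_k)$ for all $k$.

If $L_v$ or $B_v$ is probed, then either $\mathcal E_v$ occurs or a station on the line of $v$ is exposed. Each line has at most $2R$ planted probes, so
$$\mathbb E\,h_k\le2R\Big(E_k+\sum_v\Pr[\mathcal E_v]\Big)=O(dR^2q\,n_k).$$
By Markov's inequality and a union bound over the $d+1$ levels, the run halts with probability $O(d^3R^2q)=O(1/d)$. ∎

### A.3 Proof of Theorem 1

Take the largest $d$ with $d^52^d\le A$ and $\varepsilon\le\varepsilon_0/(2K)=\Theta(d^{-15})$. Let $W=\lfloor A/(d^52^d)\rfloor$. Rescale $G_X$ by $u\mapsto\frac12+u/(2K)$ and pad it to size $A\times A$.

An $\varepsilon$-CE of this game gives an $\varepsilon_0$-CE of $G_X$. By Lemmas A.2 and A.3, with no side information, finding one takes more than $4^dW/d^8\ge A\,2^d/(2d^{13})$ queries. By maximality of $d$, either $2^d\ge A/(2(d+1)^5)$ or $d=\Omega(\varepsilon^{-1/15})$. These two cases give the two terms of the minimum. ∎

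## B Proofs for Section 4

### B.1 Proof of Theorem 2

Take $W=1$ and the largest $d$ with $d^52^d\le A$. Let $\delta=\varepsilon K/\varepsilon_0$, which is at most $1/4$ for large enough $C$. Consider the game with means $\frac12+\delta u/K$. Its $\varepsilon$-CEs are exactly the $\varepsilon_0$-CEs of $G_X$.

Let $\tau=\lfloor\delta^{-2}d^{-10}\rfloor$, and let $\xi$ consist of $\tau$ samples of Bob's payoff in every cell. We simulate a learner that uses $T$ samples. Alice's samples are generated from her known matrix. Bob's first $\tau$ samples in each cell are read from $\xi$. If more are needed, one probe gives the exact mean, from which we generate the rest. The simulation makes at most $T/(\tau+1)\le T\delta^2d^{10}$ probes.

Let $\Xi$ be the set of $\xi$ for which the numbers of ones and zeros differ by at most $d\sqrt\tau$ in every cell. The expected difference has magnitude at most $2\delta\tau\le\sqrt\tau$. By Hoeffding's inequality,
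$$\Pr[\xi\notin\Xi]\le2^{O(d)}e^{-(d-1)^2/2}=o(1).$$
The simulation aborts when $\xi\notin\Xi$.

Consider a cell with mean $\frac12+x$, where $|x|\le\delta$, and signed difference $D$. Its log-likelihood ratio against a fair coin is
$$\frac\tau2\ln(1-4x^2)+\frac D2\ln\frac{1+2x}{1-2x}.$$
On $\Xi$ this has magnitude at most $3\delta^2\tau+3\delta d\sqrt\tau\le6d^{-4}$. Changing $5R$ cells therefore changes $\ln P_X(\xi)$ by at most $60Rd^{-4}\le1/d$. So the side information is weak.

Lemmas A.2 and A.3 now force $T\delta^2d^{10}>4^d/d^8$. Hence $T\ge A^2/(\varepsilon^2\,\mathrm{polylog}\,A)$. ∎

### B.2 Proof of Theorem 3

We use the following result.

**Lifting theorem (Göös et al., 2017).** *Consider a search problem on inputs $f\in\{\pm1\}^N$. For each $i$, give Alice a pointer $x_i\in[N^{256}]$ and Bob an array $y_i\in\{\pm1\}^{N^{256}}$, and set $f_i=y_i[x_i]$. A randomized protocol of cost $T$ for the resulting problem yields a randomized decision tree of cost $O(T)$ whose error is larger by $o(1)$.*

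As in Babichenko and Rubinstein (2017), actions will report gadget inputs. As in Althöfer (1994), a side game will enforce uniform mixing. Set $W=1$ throughout.

**Step 1: One secret cell per column.** Form $G_X^+$ by replacing each column $b$ with copies $(b,a')$, one for each row $a'$. The copy keeps the bonus of $b$ only if that bonus lies in row $a'$.

This game contains every column of $G_X$. Its other columns are duplicates or are inactive, and inactive columns are never near-best. So Lemmas A.1 and A.2 hold for $G_X^+$ with the same proofs.

**Step 2: Encoding the bonuses.** Let $\omega_b$ be the public size of the bonus that column $b$ can carry, with $\omega_b=0$ if it can carry none. Let $\chi_a(b)$ indicate that this bonus is present in row $a$. Each row has at most $2R$ bonuses.

Let $\iota=1/\mathrm{poly}(d)$, to be chosen below. By Hoeffding's inequality there are vectors $\nu_b\in\{\pm1\}^\ell$, with $\ell=\mathrm{poly}(d)$, such that $|\langle\nu_b,\nu_{b'}\rangle|\le\iota\ell/(2R)$ for $b\ne b'$. Let $I=[\ell]\times[4R]$. By a fixed rule, choose signs $f_{a,\kappa}$ for $\kappa\in I$ such that
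$$\sum_{h=1}^{4R}f_{a,(j,h)}=2\sum_b\chi_a(b)\nu_b(j).$$
Then
$$\Big|\frac{2R}{|I|}\sum_{(j,h)\in I}f_{a,(j,h)}\nu_b(j)-\chi_a(b)\Big|\le\iota.\tag{5}$$

The string $f$ has length $N=2^{O(d)}$. Each of its bits is determined by one row of $G_X$, and hence by at most $d^52^d$ probes. By Lemma A.3 and the lifting theorem, listing $d^{10}$ rows that include $z^*$ requires $2^d/\mathrm{poly}(d)$ bits of communication.

**Step 3: The lifted game.** The rows are triples $(a,\kappa,x)$ with $\kappa=(j,h)\in I$ and $x\in[N^{256}]$. A row is *truthful* if $x=x_{a,\kappa}$. There are two kinds of columns.

- In an *ordinary* column $(b,a')$, Alice receives $u_1(a,b)$. Bob receives his public payoff at $(a,b)$ plus $\mathbf 1[a=a']\,2R\,\omega_b\,y_{a,\kappa}[x]\,\nu_b(j)$. Let $M=O(RK)$ bound the magnitude of these payoffs.
- In a *test* column $(a',\kappa')$, put $H=M'\,\mathbf 1[a=a']\big(\mathbf 1[\kappa=\kappa']-1/|I|\big)$, where $M'\ge M$ is chosen below. Alice receives $-H$ and Bob receives $H-M-1$.

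In every column, Alice also loses $1$ if her row is untruthful. Each player can compute their own matrix without communicating.

Consider an $\varepsilon'$-CE of this game, with $\varepsilon'\le1/4$. We use four deviations.

1. Alice can correct $x$, so $\Pr[\text{untruthful}]\le\varepsilon'$.
2. Alice can keep $a$, redraw $\kappa$ uniformly and report truthfully, so $\mathbb E[H\mathbf 1_{\rm test}]\le\varepsilon'$.
3. Bob can replace all tests by an ordinary column, so $\mathbb E[(1-H)\mathbf 1_{\rm test}]\le\varepsilon'$. Hence $\Pr[\text{test}]\le2\varepsilon'$.
4. For a belief $p$, let $m(p)=\max_{a,\kappa}\big(p(a,\kappa)-p(a)/|I|\big)$. Bob can replace each ordinary column by his best test, so $\mathbb E[m(p)\mathbf 1_{\rm ordinary}]\le(2M+2)/M'$.

For each $a$ we have $\sum_\kappa\big|p(a,\kappa)-p(a)/|I|\big|\le2|I|\,m(p)$. The secret term of an ordinary column involves only one value of $a$. By (5), Bob's payoff in that column against $p$ therefore differs from his payoff in $G_X^+$ against the $a$-marginal of $p$ by
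$$O\Big(M\big(\iota+|I|\,m(p)+p(\text{untruthful})\big)\Big).$$

Now condition on the column being ordinary, and forget $(\kappa,x)$. Bob's deviations in $G_X^+$ transfer to the lifted game with the error above. Alice's deviations transfer through truthful rows, and the tests change her gain by $O(M'\varepsilon')$. The resulting distribution is thus a CE of $G_X^+$ with error
$$O\big(M\iota+M^2|I|/M'+M'\varepsilon'\big).$$
Choose $1/\iota$, $M'$ and $1/\varepsilon'$, in that order, as sufficiently large polynomials in $d$. The error is then at most $\varepsilon_0$, and Lemma A.2 supplies the required list.

After rescaling to $[0,1]$, we have games with $2^{O(d)}$ actions in which accuracy $d^{-O(1)}$ requires $2^{\Omega(d)}$ bits. Taking the largest $d$ permitted by $A$ and $\varepsilon$ proves the theorem. ∎
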